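# THE APPROXIMATION THRESHOLD OF MINMAX REGRET OPTIMIZATION WITH GENERAL UNCERTAINTY SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minmax regret problems with a linear objective and a convex uncertainty set. Solving one deterministic problem, at the Minkowski center of the set, gives a solution whose regret is at most $1+\alpha$ times the minimum, where $\alpha$ is the asymmetry of the set. We prove that this guarantee is optimal in a strong sense. Fix any convex body $K$ with a Minkowski center at the origin, and let the perturbations range over an $\ell_p$-sum of copies of $K$, where $1<p\le\infty$. Unless NP = RP, no polynomial algorithm for minmax regret linear programming achieves a constant ratio below $1+\alpha(K)$. For $p=\infty$, the same holds for shortest paths with correlated arc costs, unless P = NP. For independent interval costs, we prove that the factor 2 of the midpoint scenario is optimal for the assignment problem and for linear programming, unless P = NP. The previous lower bounds for these two problems were $4/3$ and about $1.029$, and assumed the Unique Games Conjecture.

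**Key words.** Robust optimization, minmax regret, convex uncertainty sets, Minkowski asymmetry, assignment problem, hardness of approximation

**AMS subject classifications.** 90C47, 90C60, 90C05, 90C27, 68Q17.

## 1. Introduction.

Two criteria are common in optimization under set-based uncertainty. The first is the worst-case cost of a decision. The second is its worst-case *regret*, the largest amount by which its cost can exceed that of the best decision for the realized data [15].

For the first criterion, Averbakh and Zhao [5] gave explicit reformulations that cover general convex uncertainty sets, including asymmetric sets defined by homogeneous functions. The robust counterpart of a linear program is a convex program in which the set enters only through its support function, so asymmetry causes no extra difficulty. They mention the regret criterion but leave it outside their study. Here we ask what can be computed under that criterion, and how the answer depends on the shape of the set.

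Exact solution is already NP-hard for interval costs, both for linear programming [4] and for the assignment problem [1]. The main positive result is due to Kasperski and Zieliński [13]: for combinatorial problems with interval costs, an optimal solution for the midpoint scenario has at most twice the minimum regret. Conde extended this argument to compact feasible sets [8] and to general uncertainty sets [9]. In its general form it gives the factor $1+\alpha$, where $\alpha\ge1$ is the Minkowski asymmetry of the set.

Whether the factor 2 can be improved has been a basic question about these models since [13]; see [2] for a survey of the area. To our knowledge, the best lower bounds are the recent ones of Kasperski and Zieliński [14]. Under the Unique Games Conjecture, they exclude ratios below $4/3$ for the assignment problem and below $(12+2\sqrt2)/(13+\sqrt2)\approx1.029$ for linear programming.

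We close both gaps and determine the threshold for general shapes. Let $K$ be any fixed convex body with a Minkowski center at the origin.

- For linear programming with perturbations in an $\ell_p$-sum of copies of $K$, $1<p\le\infty$, the best polynomial-time ratio is exactly $1+\alpha(K)$, unless NP = RP (Theorem 4.3).
- For shortest paths in series-parallel digraphs, with costs depending affinely on a point of a Cartesian power of $K$, it is exactly $1+\alpha(K)$, unless P = NP (Theorem 5.2).
- For the assignment problem and for linear programming with independent interval costs, it is exactly 2, unless P = NP (Theorems 6.1 and 6.2).

These lower bounds apply to algorithms that only return a decision. This matters because the regret of a given decision can itself be hard to evaluate. Hardness of estimating the optimal value would therefore not rule out finding a good decision.

Section 2 describes the model. Section 3 recalls the upper bound and derives the geometric fact used in the reductions. Sections 4 and 5 treat continuous and discrete problems with general uncertainty sets. Section 6 treats intervals and other special sets, and Section 7 concludes.

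## 2. A class of minmax regret problems.

Let $X$ be a nonempty compact set of decisions and $\mathcal U$ a compact convex set of cost vectors. Put

$$R(x)=\max_{c\in\mathcal U}\ \max_{y\in X}\ c^T(x-y),\qquad R^*=\min_{x\in X}R(x).\tag{2.1}$$

A *$\rho$-approximation algorithm* is a deterministic polynomial-time algorithm that returns $x\in X$ with $R(x)\le\rho R^*$. Throughout, $\rho\ge1$ is a constant.

Fix a convex body $K\subset\mathbb R^d$, that is, a compact convex set with nonempty interior. Its *Minkowski asymmetry* is

$$\alpha=\alpha(K)=\min\{\lambda>0:\ -(K-z)\subseteq\lambda(K-z)\ \text{for some } z\},$$

and a minimizing $z$ is a *Minkowski center*. Such a point is interior to $K$. We have $1\le\alpha\le d$, with $\alpha=1$ for symmetric bodies and $\alpha=d$ for simplices [12]. *We assume throughout that the origin is a Minkowski center of $K$.*

Let $g$ be the gauge of $K$, and let $h(a)=\max_{z\in K}a^Tz$ be its support function. The function $h$ is sublinear and positive away from the origin, and

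$$h(-a)\le\alpha h(a)\quad\text{for all } a.\tag{2.2}$$

For fixed $1<p\le\infty$, we consider the uncertainty sets

$$\mathcal U=\{\bar c+Hz:\ z\in Z\},\qquad Z=\{(z_1,\dots,z_m)\in(\mathbb R^d)^m:\ \|(g(z_1),\dots,g(z_m))\|_p\le1\}.\tag{2.3}$$

The number $m$ of *blocks*, the rational nominal vector $\bar c$ and the rational matrix $H$ are part of the input. If $s\in[1,\infty)$ is conjugate to $p$, then

$$\max_{z\in Z}w^Tz=\|(h(w_1),\dots,h(w_m))\|_s .\tag{2.4}$$

The model includes the following cases.

**Intervals.** Take $K=[-1,1]$, $p=\infty$ and $H$ diagonal. Each cost $c_e$ varies independently in an interval $[l_e,u_e]$, possibly of length zero.

**Ellipsoids.** Take $K=[-1,1]$ and $p=2$.

**Homogeneous inequalities.** For $p=\infty$, the set $Z=K^m$ is defined by the convex homogeneous inequalities $g(z_b)\le1$. For $p<\infty$, it is defined by the single inequality $\sum_b g(z_b)^p\le1$. These sets need not be symmetric.

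## 3. The nominal solution and the asymmetry of the uncertainty set.

The next bound follows the argument of [13, 8, 9]. We include the proof for completeness.

**PROPOSITION 3.1.** *Let $\mathcal U$ be given by (2.3), and let $\bar x$ minimize $\bar c^Tx$ over $X$. Then $R(\bar x)\le(1+\alpha)R^*$.*

*Proof.* Let $R(x^*)=R^*$ and $c\in\mathcal U$. Since $-Z\subseteq\alpha Z$, the vector $c'=\bar c-(c-\bar c)/\alpha$ belongs to $\mathcal U$. From $c=(1+\alpha)\bar c-\alpha c'$ and $\bar c^T(\bar x-x^*)\le0$ we get

$$c^T(\bar x-x^*)\le\alpha\,c'^T(x^*-\bar x)\le\alpha R^*.$$

Add the inequality $c^T(x^*-y)\le R^*$, which holds for every $y\in X$. □

The reductions need directions in which (2.2) is nearly tight and which sum to zero. They come from the classical optimality condition for a Minkowski center.

**LEMMA 3.2.** *For every $\eta\in(0,1)$ there are rational vectors $a_1,\dots,a_t\in\mathbb R^d$, with $t\ge2$ and repetitions allowed, such that*

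$$\sum_{j=1}^t a_j=0,\qquad h(a_j)\le1,\qquad (1-\eta)\alpha\le h(-a_j)\le\alpha\quad(j=1,\dots,t).\tag{3.1}$$

*Proof.* The set $\Sigma=\{a:h(a)=1\}$ is compact. By minimality of $\alpha$, its closed subset $A=\{a\in\Sigma:h(-a)=\alpha\}$ is nonempty.

Suppose that $0\notin\operatorname{conv}A$, and choose $z$ with $z^Ta<0$ on $A$. The support function $h_\delta$ of $K-\delta z$ satisfies

$$\alpha h_\delta(a)-h_\delta(-a)=\alpha-h(-a)-\delta(1+\alpha)z^Ta\qquad(a\in\Sigma).$$

This is positive on a fixed neighborhood of $A$ for every $\delta>0$, and on the rest of $\Sigma$ for small $\delta$. By compactness, $-(K-\delta z)\subseteq\lambda(K-\delta z)$ for some $\lambda<\alpha$, a contradiction.

Hence zero is a convex combination of points of $A$. List these points with frequencies close to their weights, replace them by nearby rational vectors, and subtract the mean of the list. Then multiply all vectors by a rational number slightly below one. By continuity of $h$ and by (2.2), sufficiently accurate choices give (3.1). □

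The vectors $a_j$ depend only on $K$ and $\eta$. They are constants in our reductions, so no computability assumption on $K$ is needed.

## 4. Linear programming with general uncertainty sets.

In this section $X$ is a polytope given by rational linear constraints.

The source of the factor $1+\alpha$ can be seen on a segment $[0,a]$ with $h(a)=1$, $h(-a)=\alpha$ and $\mathcal U=K$. The origin has regret $\alpha$, whereas the point $\frac{\alpha}{1+\alpha}a$ has regret $\frac{\alpha}{1+\alpha}$. We construct a polytope that behaves like this segment, but in which it is hard to find any point far from the origin.

We use two known results. Valiant and Vazirani [20] proved that NP = RP if some polynomial algorithm accepts every Boolean formula with exactly one satisfying assignment and rejects every unsatisfiable formula. The other result is the following case of Paradise's theorem that NP relations have smooth strong canonical probabilistically checkable proofs. Here $\operatorname{dist}$ is relative Hamming distance.

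**LEMMA 4.1.** ([17].) *There are constants $Q$ and $\gamma>0$ and a polynomial algorithm that turns a Boolean formula $F$ into a list of tests on a string $\pi\in\{0,1\}^n$, with the following properties.*

*(i) Each test reads at most $Q$ positions, and all positions are read by the same number of tests.*

*(ii) If $F$ is unsatisfiable, every string fails at least a fraction $\gamma$ of the tests.*

*(iii) If $F$ has exactly one satisfying assignment, some string $\pi^*$ passes all tests, and every $\pi$ fails at least a fraction $\gamma\operatorname{dist}(\pi,\pi^*)$ of them.*

Instances of this kind were used in [11] for stable clustering.

Fix an integer $r$, and write $[n]=\{1,\dots,n\}$. We form a relaxation of Sherali–Adams type [19]. It has a variable $y_S(\beta)\ge0$ for each tuple $S\in[n]^k$ and each $\beta\in\{0,1\}^k$, where $0\le k\le r+Q$. Juxtaposition denotes concatenation. The constraints are:

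- $y_\emptyset\le1$;
- $y_S(\beta)$ is unchanged when $S$ and $\beta$ are permuted in the same way;
- $y_S(\beta)=y_{Si}(\beta0)+y_{Si}(\beta1)$ for all $i\in[n]$;
- $y_{ST}(\beta\beta')=0$ whenever a test reads the tuple $T$ and rejects the values $\beta'$.

Each constraint is imposed whenever the variables in it exist. Call this polytope $Y$. Its points satisfy $\sum_\beta y_S(\beta)=y_\emptyset\le1$. It contains the origin, and in case (iii) it contains the point $y^*$ with $y^*_S(\beta)=1$ for $\beta=\pi^*_S$ and $y^*_S(\beta)=0$ otherwise.

Call $(S,\beta)$ *wrong* if we are in case (ii), or if we are in case (iii) and $\beta\ne\pi^*_S$. For $y\in Y$ and uniformly random $S\in[n]^k$, put

$$W_k=\mathbb E_S\sum_{\beta:\ (S,\beta)\text{ wrong}}y_S(\beta)^2 .$$

The next lemma shows that $W_k$ is small at most scales $k$. Squared norms of local distributions appear in earlier hardness proofs for quadratic programming, such as [7]. The conditioning step is related to the correlation rounding of [6].

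**LEMMA 4.2.** *Let $C=\lceil1+Q/\gamma\rceil$. In cases (ii) and (iii), every $y\in Y$ satisfies $\sum_{k=1}^rW_k/k\le C$.*

*Proof.* Put $V_k=\mathbb E_S\sum_\beta y_S(\beta)^2$, so that $V_0\le1$. Let $0\le k<r$. For $S\in[n]^k$ and $y_S(\beta)>0$, define

$$p_i=\frac{y_{Si}(\beta1)}{y_S(\beta)},\qquad f_i=\min\{p_i,1-p_i\},\qquad f(S,\beta)=\frac1n\sum_{i=1}^nf_i .$$

Terms with $y_S(\beta)=0$ vanish in all sums below. Since $1-p_i^2-(1-p_i)^2\ge f_i$,

$$V_k-V_{k+1}\ge\mathbb E_S\sum_\beta y_S(\beta)^2f(S,\beta).\tag{4.1}$$

Round each $p_i$ to a nearest integer $\hat\pi_i$. For a test that reads $T$, the numbers $y_{ST}(\beta\beta')/y_S(\beta)$ form a probability distribution on accepted values $\beta'$, with marginals $p_i$. If $\hat\pi$ fails this test, a sample from the distribution always differs from $\hat\pi_T$, and so $\sum_{i\in T}f_i\ge1$. By (i), the string $\hat\pi$ fails at most a fraction $Qf(S,\beta)$ of the tests.

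In case (ii) it follows that $Cf(S,\beta)\ge1$. Then (4.1) gives

$$W_{k+1}=V_{k+1}\le V_k\le C(V_k-V_{k+1}).$$

In case (iii) it follows that

$$\mathbb E_i|p_i-\pi_i^*|\le f(S,\beta)+\operatorname{dist}(\hat\pi,\pi^*)\le Cf(S,\beta).$$

A wrong pair of length $k+1$ disagrees with $\pi^*$ in some position. By symmetry, every position contributes as much as the last one. Hence

$$\begin{aligned}W_{k+1}&\le(k+1)\,\mathbb E_{S,i}\sum_\beta y_{Si}(\beta,1-\pi^*_i)^2\\&=(k+1)\,\mathbb E_S\sum_\beta y_S(\beta)^2\,\mathbb E_i|p_i-\pi^*_i|^2\ \le\ (k+1)\,C\,(V_k-V_{k+1}).\end{aligned}$$

In both cases $W_{k+1}/(k+1)\le C(V_k-V_{k+1})$. Sum over $k=0,\dots,r-1$. □

**THEOREM 4.3.** *Fix a convex body $K$ with a Minkowski center at the origin, and fix $1<p\le\infty$. Minmax regret linear programming over polytopes, with uncertainty sets (2.3), has a $(1+\alpha(K))$-approximation algorithm. If it has a $\rho$-approximation algorithm for some $\rho<1+\alpha(K)$, then NP = RP. This remains true when $\bar c=0$ and $H$ is an identity matrix padded with zero rows.*

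*Proof.* The first assertion is Proposition 3.1. For the second, put $\theta=\alpha/(1+\alpha)$. Since $\rho\theta<\alpha$, we can choose $\eta\in(0,1)$ with

$$(1-\eta)\alpha-\eta>\rho(\theta+\eta).\tag{4.2}$$

Take $a_1,\dots,a_t$ from Lemma 3.2. With $|\cdot|$ denoting the Euclidean norm, put

$$L=\max_j|a_j|,\qquad\Lambda=\max_{z\in K}|z|,\qquad\sigma_r=\sum_{k=1}^r\frac1k,\qquad\Delta=\frac{L^2C}{\sigma_r}.$$

Choose the constant $r$ so large that $\Lambda^sL^{s-1}\sqrt\Delta\le\eta^s$.

*The instance.* Given $F$, construct $Y$. For each $k\in[r]$, $S\in[n]^k$ and map $\omega:\{0,1\}^k\to[t]$, introduce $(r!/k)\,n^{r-k}\,t^{2^r-2^k}$ blocks of type $(k,S,\omega)$. The total number $m$ of blocks is polynomial in $n$. For a uniformly random block, the value $k$ has probability $1/(k\sigma_r)$. Given $k$, the tuple $S$ and the map $\omega$ are uniform and independent.

Let $X$ consist of the pairs $(w,y)$ such that $y\in Y$ and

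$$w_b=\sum_\beta y_S(\beta)\,a_{\omega(\beta)}\qquad\text{for each block } b\text{ of type }(k,S,\omega).\tag{4.3}$$

The cost vector of $w$ ranges over $Z$, and $y$ has zero cost. Define the sublinear function

$$N(w)=\big(\mathbb E_b\,h(w_b)^s\big)^{1/s}.$$

Divide all regrets by $m^{1/s}$. By (2.4), the regret of $(w,y)$ is then the maximum of $N(w-w')$ over $(w',y')\in X$.

Call a vector $e=(e_b)$ *short* if $|e_b|\le L$ for all $b$ and $\mathbb E_b|e_b|^2\le\Delta$. For rational vectors this can be checked in polynomial time. If $e$ is short, then

$$N(-e)^s\le\Lambda^sL^{s-1}\,\mathbb E_b|e_b|\le\eta^s.\tag{4.4}$$

For $(w,y)\in X$, let $e_b$ be the part of the sum (4.3) that comes from wrong pairs. Clearly $|e_b|\le L$. For random $\omega$, the vectors $a_{\omega(\beta)}$ are independent and have mean zero. Lemma 4.2 therefore gives

$$\mathbb E_b|e_b|^2\le\frac{L^2}{\sigma_r}\sum_{k=1}^r\frac{W_k}{k}\le\Delta .$$

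Thus $e$ is short in both of the following cases.

*Case 1: $F$ is unsatisfiable.* All pairs are wrong, so every feasible $w$ is short.

*Case 2: $F$ has exactly one satisfying assignment.* Put $v_b=a_{\omega(\pi^*_S)}$. The points $(v,y^*)$ and $\theta(v,y^*)$ belong to $X$. Every feasible $w'$ has the form $w'_b=\lambda_bv_b+e_b$, where $\lambda_b\in[0,1]$ and $e$ is short. By (3.1),

$$h\big((\theta-\lambda_b)v_b\big)\le\max\{\theta,(1-\theta)\alpha\}=\theta .$$

Together with (4.4), this gives $N(\theta v-w')\le\theta+\eta$. Hence $R^*\le\theta+\eta$.

On the other hand, a feasible point with short $w$ has regret at least

$$N(w-v)\ge N(-v)-N(-w)\ge(1-\eta)\alpha-\eta .$$

By (4.2), a $\rho$-approximation algorithm cannot return such a point.

We can therefore distinguish the two cases by running the algorithm and checking whether its output $w$ is short. By [20], NP = RP. □

*Remark 4.1.* The assumption $p>1$ is needed. If $p=1$ and $K$ is a rational polytope, then $\mathcal U$ is the convex hull of polynomially many known scenarios, and (2.1) can be solved exactly by linear programming.

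## 5. Discrete problems with general uncertainty sets.

For discrete problems we use a form of Label Cover in the spirit of Feige's multiprover system [10].

A *star system* has a set of variables, an alphabet $[q]$, and a list of $n$ *stars*. Each star $S$ has $t$ *slots* $(S,j)$, $j\in[t]$. Each slot has a variable $v(S,j)$ and a map $\pi_{S,j}:[q]\to[q]$, and every variable occurs in some slot. A labeling $\ell$ of the variables gives the slot $(S,j)$ the *color* $\pi_{S,j}(\ell(v(S,j)))$. A star is *monochrome* if its slots all have the same color, and *rainbow* if their colors are distinct.

**LEMMA 5.1.** *For every $t\ge2$ and $\eta\in(0,1)$ there is $q$ such that it is NP-hard to distinguish the following cases.*

*(Y) Some labeling makes every star monochrome.*

*(N) Every labeling makes at least $(1-\eta)n$ stars rainbow.*

*Proof.* The PCP theorem [3] and parallel repetition [18] give the following standard result (see [10]). An instance is a bipartite graph whose right vertices have equal degrees, with a map $\pi_e:[q]\to[q]$ on each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends its left label to its right label. For each $\delta>0$ and a suitable $q$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can be.

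Take $\delta=\eta/t^2$, and let the variables be the nonisolated left vertices. Form one star for each right vertex and each ordered $t$-tuple of edges at it, allowing repetitions. A fully satisfiable instance gives (Y).

Otherwise, fix a left labeling and two indices $j\ne j'$. Give each right vertex the color of a random edge at it. The expected fraction of satisfied edges equals the fraction of stars in which slots $j$ and $j'$ agree. This fraction is therefore at most $\delta$. A union bound over pairs of slots gives (N). □

**THEOREM 5.2.** *Fix a convex body $K$ with a Minkowski center at the origin, and let $p=\infty$. The minmax regret shortest path problem in acyclic series-parallel digraphs, with uncertainty sets (2.3), has a $(1+\alpha(K))$-approximation algorithm. If it has a $\rho$-approximation algorithm for some $\rho<1+\alpha(K)$, then P = NP.*

*Proof.* Again only the second assertion needs proof. Choose $\eta\in(0,1)$ with

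$$(1-\eta)^3(1+\alpha)-\eta>\rho .$$

Take $a_1,\dots,a_t$ from Lemma 3.2. Choose rational constants $\kappa,M,\tau$ such that

$$\frac{1-\eta}{\alpha}\le\kappa\le\frac1\alpha,\qquad\rho t<Mh(-a_1)\le\tau\le Mh(-a_1)+\eta .$$

Given a star system from Lemma 5.1, create a block $(S,b)$ for each star $S$ and color $b$, and one further block $0$. Call the row of $H$ belonging to an arc its *load*. The digraph consists of two parallel branches from the source to the sink.

The first branch is a series of bundles of $q$ parallel arcs, with one bundle for each variable. Its paths correspond to labelings. The load of the arc for variable $v$ and label $\ell$ is a sum over the slots $(S,j)$ with variable $v$. Each such slot contributes $-a_j$ in block $(S,\pi_{S,j}(\ell))$.

The second branch starts with a *gate* arc, of nominal cost $n\tau$ and with load $nMa_1$ in block $0$. It continues with one bundle of $q$ arcs for each slot $(S,j)$. The $b$th arc of this bundle has load $\kappa a_j$ in block $(S,b)$.

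All other nominal costs and loads are zero. By (2.4),

$$R(x)=\max_y\Big[\bar c^T(x-y)+\sum_{\text{blocks }B}h\big((H^T(x-y))_B\big)\Big].\tag{5.1}$$

If $x$ is in the first branch and $y$ is in the second, the gate contributes $n(Mh(-a_1)-\tau)\in[-\eta n,0]$ to (5.1).

Suppose that (Y) holds. The corresponding path has zero total load, because $\sum_ja_j=0$. Since $h(a_j)\le1$ and $\kappa h(-a_j)\le1$, sublinearity gives $R^*\le tn$.

A path in the second branch has regret at least $n\tau>\rho tn$, by comparison with any path in the first. Now let $x$ be a path in the first branch whose labeling makes at least $(1-\eta)n$ stars rainbow. Compare it with the path in the second branch that selects the same color for every slot. Each rainbow star contributes

$$\sum_{j=1}^th\big(-(1+\kappa)a_j\big)\ge t(1-\eta)^2(1+\alpha),$$

and the other stars contribute nonnegative amounts. Hence

$$R(x)\ge tn\big[(1-\eta)^3(1+\alpha)-\eta\big]>\rho tn .$$

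In case (Y), the algorithm must therefore return a labeling with fewer than $(1-\eta)n$ rainbow stars. In case (N) no such labeling exists. Its output distinguishes the two cases. □

## 6. Special cases.

We first treat independent intervals, where separate constructions give stronger conclusions. We then specialize Theorem 4.3 to other common sets.

### 6.1. The assignment problem with interval costs.

The proof of Theorem 5.2 relies on correlations between the costs of different arcs. With independent intervals, their role must be played by the feasible set.

Identify a 0–1 vector with its support. Let $c^x$ be the scenario that equals $u_e$ for $e\in x$ and $l_e$ for $e\notin x$. Then

$$R(x)=\max_{y\in X}\Big[\sum_{e\in x\setminus y}u_e-\sum_{e\in y\setminus x}l_e\Big]=\max_{y\in X}\,(c^x)^T(x-y).\tag{6.1}$$

In particular, the regret of an assignment can be computed in polynomial time.

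**THEOREM 6.1.** *For every $\rho<2$, it is NP-hard to approximate the minmax regret assignment problem with interval costs within $\rho$. This holds even when the endpoints of the intervals are polynomially bounded nonnegative integers.*

*Proof.* We first let $X$ be the set of 0–1 circulations of a digraph, that is, the arc sets with equal indegree and outdegree at every node.

Choose $t$ and $\eta$ with $2-\eta>\rho(1+2/t)$, and take a star system from Lemma 5.1. Put

$$k=tq,\qquad T=ntk,\qquad M=2T+1 .$$

*The digraph.* It has three parts.

1. For each slot $(S,j)$ and each $i\in[k]$, create a directed cycle of length $2q$, called the *ring* $(S,j,i)$. There are $T$ rings, and they are node-disjoint. The arcs of a ring $P$ are alternately *label arcs* $e(P,\ell)$, $\ell\in[q]$, and *links*. The arc $e(P,\ell)$ has color $\pi_{S,j}(\ell)$. The label arcs occur in order of nondecreasing color, and the order is the same in all rings of a slot. The link from the last label arc back to the first is the *toll* of the ring.

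2. For each star $S$, each $i\in[k]$ and each color $b$, create a *hub* arc on two new nodes. For every label arc $e$ of color $b$ in the rings $(S,1,i),\dots,(S,t,i)$, add two *spokes*. One goes from the head of $e$ to the tail of the hub. The other goes from the head of the hub to the tail of $e$.

3. For each variable $v$, create a *selector* arc on two new nodes. List the rings of the slots with variable $v$ as $P_1,\dots,P_r$, keeping the rings of each slot consecutive. For each label $\ell$, add the following *thread* arcs: from the head of the selector to the head of $e(P_1,\ell)$; from the tail of $e(P_\nu,\ell)$ to the head of $e(P_{\nu+1},\ell)$, for each $\nu<r$; and from the tail of $e(P_r,\ell)$ to the tail of the selector.

The cost intervals are as follows.

| Arcs | Interval |
|---|---|
| label arcs | $[-1,0]$ |
| tolls | $[1-M,\,1]$ |
| other links, and selectors | $[-M,0]$ |
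| hubs and spokes | $[0,M]$ |
| thread arcs | $[0,0]$ |

*Regular circulations.* Call a circulation *regular* if it contains all links and selectors, and no hubs or spokes.

In a regular circulation, conservation at the head of a label arc shows that this arc is omitted exactly when the incoming thread arc is used. Conservation at its tail shows the same for the outgoing thread arc. Thus the thread arcs of a pair $(v,\ell)$ are either all used or all unused. The selector forces exactly one label to be used for each $v$. Conversely, every such choice gives a circulation. Regular circulations therefore correspond to labelings, and each omits from every ring exactly the arc of the chosen label.

If $x$ is not regular, compare it in (6.1) with a regular $y$. Every interval contains zero, so every term is nonnegative. At least one term is at least $M-1$. Hence

$$R(x)\ge2T\qquad\text{if } x \text{ is not regular.}\tag{6.2}$$

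If $x$ is regular, then $c^x$ equals $1$ on tolls, $-1$ on omitted label arcs, and $0$ elsewhere. Hence

$$R(x)=T+\max_{y\in X}\big(-(c^x)^Ty\big)\qquad\text{if } x \text{ is regular.}\tag{6.3}$$

*Case (N).* Let $x$ be regular. Each omitted label arc forms a directed 4-cycle with its two spokes and its hub, and this cycle has cost $-1$ under $c^x$. For a rainbow star, the $tk$ omitted arcs have different hubs. The cycles belonging to rainbow stars are therefore arc-disjoint, and there are at least $(1-\eta)T$ of them. Taking their union as $y$ and using (6.2) and (6.3), we obtain

$$R^*\ge(2-\eta)T.\tag{6.4}$$

*Case (Y).* Let $x$ be the regular circulation of a labeling that gives every star $S$ a single color $b_S$. Define a node potential $\phi$ with values in $\{0,1\}$.

- Traverse each ring from the tail of its first label arc. Put $\phi=0$ up to and including the tail of the omitted arc, and $\phi=1$ on the remaining nodes.
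- On a hub of star $S$ and color $b$, put $\phi=0$ at both ends if $b<b_S$, and $\phi=1$ at both ends if $b>b_S$. If $b=b_S$, put $\phi=1$ at the tail and $\phi=0$ at the head.
- Put $\phi=0$ at both ends of every selector.

Let

$$\delta_e=-c^x_e+\phi(\operatorname{tail}e)-\phi(\operatorname{head}e).$$

Every circulation $y$ satisfies $-(c^x)^Ty=\sum_{e\in y}\delta_e$. We bound the positive terms.

All ring arcs have $\delta_e=0$, including tolls and omitted label arcs. So do the selectors.

Because the rings are sorted by color, a label arc of color below $b_S$ has potential $0$ at both ends, and one of color above $b_S$ has potential $1$ at both ends. Their spokes have $\delta_e=0$. Spokes of color $b_S$ either enter a node of potential $1$ or leave a node of potential $0$, so they have $\delta_e\le0$.

A hub has $\delta_e=1$ if its color is $b_S$, and $\delta_e=0$ otherwise. There are $nk$ hubs of the first kind.

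All rings of one slot carry the same potential, and $\phi$ does not decrease along a label arc. Thus thread arcs between rings of the same slot have $\delta_e\le0$. So do thread arcs leaving a selector. The remaining thread arcs leave the last ring of a slot. There are $ntq=nk$ of them, and each has $\delta_e\le1$.

The positive terms sum to at most $2nk=2T/t$. By (6.3),

$$R^*\le(1+2/t)T.\tag{6.5}$$

The ratio between (6.4) and (6.5) exceeds $\rho$.

*From circulations to assignments.* Let $E$ be the arc set of the digraph, which has no loops. Create one row and one column for each arc. Allow the pair $(e,f)$, at cost zero, when the head of $e$ is the tail of $f$. Also allow the pair $(e,e)$, with cost interval $[-u_e,-l_e]$.

An assignment using allowed pairs is a permutation of $E$ whose nonfixed points form a circulation $x$. Every circulation arises in this way, by pairing its incoming and outgoing arcs at each node. In the scenario corresponding to $c$, the assignment costs $c^Tx-\sum_ec_e$. The second term is common to all assignments, so regrets are preserved.

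Add $M$ to the cost of every allowed pair. This changes no regret and puts all endpoints in $[0,2M]$. Finally, give every other pair the fixed cost $2M|E|+M$. An assignment using such a pair is never optimal in any scenario and has regret at least $M$. Thus (6.4) and (6.5) hold for the assignment instance.

Since regrets can be computed by (6.1), a $\rho$-approximation algorithm would distinguish (Y) from (N). □

### 6.2. Linear programming with interval costs.

Theorem 4.3 already gives the threshold 2 for this problem unless NP = RP. For intervals, an elementary argument needs only P ≠ NP. Its final pruning step is familiar from the theory of membership comparable sets [16].

**THEOREM 6.2.** *If minmax regret linear programming over polytopes with interval costs has a $\rho$-approximation algorithm for some $\rho<2$, then P = NP.*

*Proof.* Fix an integer $k$ with $2-2/k>\rho$. Let $F_1,\dots,F_k$ be formulas in conjunctive normal form on $n$ variables, with no variable repeated in a clause. We show how to find an index $i$ for which it is false that $F_i$ is the only satisfiable formula in the list.

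Represent a literal by $\xi_j$ or $-\xi_j$. Let $Q_i$ be the set of $\xi\in[-1,1]^n$ such that, for every clause of $F_i$ with $r$ literals, these literals sum to at least $2-r$. If $F_i$ is satisfiable, then $Q_i$ contains a point with $\|\xi\|_1=n$.

If $F_i$ is unsatisfiable, then every $\xi\in Q_i$ has $\|\xi\|_1\le n-2$. Indeed, rounding $\xi$ by signs violates some clause. The $r$ literals of that clause are nonpositive, so their absolute values sum to at most $r-2$.

Let $v_i$ be the vector with coordinates $2^{-k}\epsilon_i$, indexed by $\epsilon\in\{-1,1\}^k$. For $i\ne j$,

$$\|v_i\|_1=\|v_i-v_j\|_1=1,\qquad\|v_i-2v_j\|_1=2 .$$

Define the feasible polytope by

$$\lambda_i,\mu_i\ge0,\qquad\sum_i(\lambda_i+\mu_i)=1,\qquad\xi^i\in\mu_iQ_i,$$

$$w=\sum_i(\lambda_i+2\mu_i)v_i,\qquad\xi=\sum_i\xi^i,\qquad\mu=\sum_i\mu_i .$$

Here $\xi^i\in\mu_iQ_i$ means the inequalities of $Q_i$ with their right-hand sides multiplied by $\mu_i$. The coordinates of $w$ and $\xi$ have cost interval $[-1,1]$. The variable $\mu$ has fixed cost $n$, and all other variables have cost zero.

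The regret of a decision is the maximum of

$$\|w-w'\|_1+\|\xi-\xi'\|_1+n(\mu-\mu').$$

By convexity it suffices to take $(w',\xi',\mu')$ of the form $(v_j,0,0)$, or $(2v_j,\xi',1)$ with $\xi'\in Q_j$.

Run the algorithm, and choose $i$ such that its output has $\lambda_i+2\mu_i\le2/k$. Suppose that $F_i$ were the only satisfiable formula. The decision $(v_i,0,0)$ would then have regret $1$.

Pairing $2v_i-w$ with the sign vector of $v_i$ gives $\|w-2v_i\|_1\ge2-2/k$. Also $\|\xi\|_1\le n\mu$. Against a point $(2v_i,\xi',1)$ with $\|\xi'\|_1=n$, the output would therefore have regret at least

$$(2-2/k)+(n-n\mu)+n(\mu-1)=2-2/k>\rho .$$

This is a contradiction. Hence deleting $F_i$ does not change whether the list contains a satisfiable formula.

To decide satisfiability of a formula, start with the list containing it alone. Substitute both values of one variable in every formula of the list, and then delete formulas as above until fewer than $k$ remain. After $n$ such rounds all formulas are constants. The procedure takes polynomial time. □

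### 6.3. Ellipsoids, norm balls and polyhedra.

Taking $K=[-1,1]$ in Theorem 4.3 gives part (i) below. Taking $K$ to be a rational simplex with centroid at the origin gives part (ii).

**COROLLARY 6.3.** *Suppose that NP ≠ RP, and consider minmax regret linear programming over polytopes.*

*(i) For each fixed $1<p\le\infty$, if the uncertainty set is an affine image of one $\ell_p$-ball, the best constant approximation ratio is 2. In particular, this holds for a single, possibly degenerate, ellipsoid.*

*(ii) For each fixed $d$, if the uncertainty set is an affine image of a product of $d$-dimensional simplices, the best constant approximation ratio is $d+1$. No constant ratio is achievable for all uncertainty polytopes given by linear inequalities.*

For the sets in part (ii), the worst-case cost criterion leads to a linear program of polynomial size. The two criteria thus differ by more than any constant in their approximability.

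## 7. Conclusion.

For the classes studied here, and under the stated complexity assumptions, no polynomial algorithm has a better constant regret guarantee than solving the single central scenario. For linear programming with the sets (2.3), the threshold depends on the body $K$ only through its asymmetry. For interval costs, the factor 2 is optimal for both the assignment problem and linear programming.

Two questions remain. We do not know whether NP ≠ RP can be replaced by P ≠ NP throughout Theorem 4.3. We also have not determined the thresholds for shortest paths, spanning trees or minimum cuts with *independent* intervals. Theorem 5.2 uses correlated costs, and Theorem 6.1 uses the unit capacities of the hub and thread arcs, so neither construction covers those problems.
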